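# Error bounds within a factor $O(n^{1/4})$ of optimal for linear complementarity problems of $B$-matrices, and an extension by diagonal scaling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A=B^++r^+e^T$ be the usual splitting of a rational $n\times n$ matrix, and suppose that $B^+$ is a nonsingular $M$-matrix. We compute in deterministic polynomial time an upper bound for the Chen–Xiang error constant of the linear complementarity problem that exceeds this constant by a factor of at most $7680\chi^2\lceil(\chi n)^{1/4}\rceil$. Here $\chi$ is the least spread of a diagonal scaling that makes $B^+$ weakly diagonally dominant. For $B$-matrices $\chi=1$, so the factor is $O(n^{1/4})$. The result covers those $S$-$SDDS$-$B$ matrices of Liu, Han and Wang for which $B^+$ is a nonsingular $M$-matrix. Some restriction is necessary: their class, as defined, contains singular matrices, and their bound fails even for some nonsingular $M$-matrices.

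**Keywords:** error bound; linear complementarity problem; $B$-matrices; $S$-$SDDS$-$B$ matrices; approximation algorithm

**Mathematics Subject Classification:** 15A60, 65G50, 68W25, 90C33

## 1. Introduction

Quadratic programs, obstacle problems and optimal stopping problems all lead to the linear complementarity problem LCP$(A,q)$, which asks for $x\in\mathbb R^n$ with
$$x\ge0,\qquad Ax+q\ge0,\qquad x^T(Ax+q)=0.$$
There is a unique solution $x^*$ for every $q$ exactly when $A$ is a $P$-matrix, that is, when all principal minors of $A$ are positive [1]. In this paper an $M$-matrix is a nonsingular matrix with nonpositive off-diagonal entries and a nonnegative inverse.

For a $P$-matrix $A$, Chen and Xiang [2] proved that
$$\|x-x^*\|_\infty\le\kappa(A)\,\|\min\{x,Ax+q\}\|_\infty,\qquad 
\kappa(A)=\max_{d\in[0,1]^n}\|A_D^{-1}\|_\infty,$$
where $D=\operatorname{diag}(d)$ and $A_D=I-D+DA$. Many estimates of $\kappa(A)$ start from the splitting used for Peña's $B$-matrices [3, 4],
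$$A=B^++r^+e^T,\qquad r_i^+=\max\{0,a_{ij}:j\ne i\},\qquad e=(1,\dots,1)^T. \tag{1.1}$$
When $B^+$ is an $M$-matrix, the argument of García-Esnaola and Peña [4] gives
$$\kappa(A)\le(n-1)\,\kappa(B^+), \tag{1.2}$$
and it remains to estimate $\kappa(B^+)$. Bounds based on (1.1) are known for $B$-matrices [4–6], $SB$-matrices [7], $B$-Nekrasov matrices [8], $B_1$-matrices [9] and $MB$-matrices [10]. A related class is treated in [11]. Liu, Han and Wang [12, Theorem 3.1] used (1.2) for $S$-$SDDS$-$B$ matrices.

No estimate of $\kappa(B^+)$ can make this approach uniformly accurate, because the ratio of the two sides of (1.2) is unbounded already on $3\times3$ $B$-matrices (Example 2). On the other hand, the direct evaluation of $\kappa(A)$ involves $2^n$ matrices, and the analogous constant for general absolute value equations is NP-hard to compute [13].

In this paper we compute in polynomial time a number $U(A)$ such that, for every rational $B$-matrix,
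$$\kappa(A)\le U(A)\le\min\left\{7680\lceil n^{1/4}\rceil\,\kappa(A),\ (n-1)\kappa(B^+)\right\}.$$
We know of no published polynomial-time bound for all $B$-matrices whose ratio to $\kappa(A)$ is proved to be bounded by a function of $n$. The result extends, with an additional scaling factor, to all rational $A$ for which $B^+$ is an $M$-matrix. The $S$-$SDDS$-$B$ condition does not imply this hypothesis, and [12, Theorem 3.1] is false as stated (Example 1).

The proof uses three ideas from combinatorial optimization: the Lovász extension [14], the round-or-cut method of Carr et al. [15], and the device of guessing one vertex of an optimal solution, familiar from algorithms for dense subgraphs and minimum unions [16, 17].

Section 2 collects definitions and standard lemmas. Section 3 contains the new bound and its comparison with (1.2). Examples are given in Section 4.

## 2. Preliminaries

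Let $n\ge2$ and $\langle n\rangle=\{1,\dots,n\}$. The indicator vector of a set $Q$ is $1_Q$, the entrywise product is $x\circ y$, and $x_\pm=\max\{\pm x,0\}$ for scalars and vectors. For a vector $m$ put $m(Q)=\sum_{j\in Q}m_j$. For $\alpha\subseteq\langle n\rangle$ put
$$\kappa_\alpha(A)=\|A_D^{-1}\|_\infty,\qquad D=\operatorname{diag}(1_\alpha).$$
For $\phi\in[0,1]^n$ and $0\le\theta\le1$ put $Q_\theta(\phi)=\{j:\phi_j>1-\theta\}$. Running times refer to the binary length of the input.

**Definition 2.1.** [12] *Let $\emptyset\ne S\subsetneq\langle n\rangle$, $\bar S=\langle n\rangle\setminus S$ and $r_i^S(A)=\sum_{j\in S\setminus\{i\}}|a_{ij}|$. Suppose that $|a_{ii}|>r_i^S(A)$ for $i\in S$ and $|a_{jj}|>r_j^{\bar S}(A)$ for $j\in\bar S$. Then $A$ is $S$-$SDD$ if*
$$\big(|a_{ii}|-r_i^S(A)\big)\big(|a_{jj}|-r_j^{\bar S}(A)\big)>r_i^{\bar S}(A)\,r_j^S(A) \tag{2.1}$$
*for all $i\in S$, $j\in\bar S$. It is $S$-$SDDS$ if (2.1) holds for those $i\in S$, $j\in\bar S$ with $a_{ij}\ne0$ or $a_{ji}\ne0$.*

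This is the definition printed in [12], where it is attributed to Kolotilina [18].

**Definition 2.2.** [3, 12] *Suppose that $B^+$ in (1.1) has a positive diagonal. Then $A$ is a $B$-matrix if $B^+$ is strictly diagonally dominant by rows, and an $S$-$SDDS$-$B$ matrix if $B^+$ is $S$-$SDDS$.*

**Definition 2.3.** *If $B^+$ is an $M$-matrix, its spread is*
$$\chi=\min\{\|m\|_\infty:\ m\ge e,\ B^+m\ge0\}. \tag{2.2}$$

A multiple of $(B^+)^{-1}e$ is feasible in (2.2), and an optimal $m$ can be found by linear programming.

The following lemmas are standard. The vertex argument in the first is that of [13, Proposition 2.3].

**Lemma 2.1.** *If $B^+$ is an $M$-matrix, then $A$ is a $P$-matrix. For every $P$-matrix $A$ we have $\kappa(A)=\max_\alpha\kappa_\alpha(A)$.*

*Proof.* The matrix $B_D^+$ maps the positive vector $(B^+)^{-1}e$ to a positive vector, so it is an $M$-matrix. Hence
$$\det A_D=\big(1+e^T(B_D^+)^{-1}Dr^+\big)\det B_D^+>0.$$
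For $d\in\{0,1\}^n$ these determinants are the principal minors of $A$.

For a $P$-matrix, $\det A_D$ is positive on $[0,1]^n$, and both $\det A_D$ and $\operatorname{adj}A_D$ are affine in each $d_j$. Thus $\|A_D^{-1}\|_\infty$ is quasiconvex in each $d_j$. □

**Lemma 2.2.** *Let $L$ be an $M$-matrix and $P\subseteq\langle n\rangle$.*

*(i) If $Ly\le0$ on $P$ and $y\le0$ off $P$, then $y\le0$. If $Le\ge0$, $c\ge0$, $Ly\le0$ on $P$ and $y\le ce$ off $P$, then $y\le ce$.*

*(ii) If $y\le y'$ and $y_j=y'_j$, then $(Ly)_j\ge(Ly')_j$.*

*Proof.* The first assertion follows from $L_{PP}^{-1}\ge0$, and the second follows by applying the first to $y-ce$. Part (ii) follows from the signs of the off-diagonal entries. □

For an $M$-matrix $L$, let $L^{[P]}h$ be the vector equal to $L_{PP}^{-1}h_P$ on $P$ and to zero elsewhere. Let $T_L(h)$ be the solution $z$ of
$$z\ge0,\qquad Lz\ge h,\qquad z^T(Lz-h)=0.$$
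A set function $f$ is called *regular* if it is nonincreasing under inclusion and supermodular, that is, $f(Y\cap Y')+f(Y\cup Y')\ge f(Y)+f(Y')$. A vector-valued set function is regular if all its coordinates are.

**Lemma 2.3.** (cf. [1, 19]) *Let $L$ be an $M$-matrix.*

*(i) If $y\ge0$ and $Ly\ge h$, then $T_L(h)\le y$. In particular, $T_L(h)$ can be computed by linear programming.*

*(ii) If $(Ly)_j\le h_j$ whenever $y_j>0$, then $y\le T_L(h)$.*

*(iii) If $Y\mapsto h(Y)$ is regular, so is $Y\mapsto T_L(h(Y))$.*

*Proof.* Put $z=T_L(h)$. For (i), apply Lemma 2.2(i) to $z-y$ with $P=\{j:z_j>y_j\}$. For (ii), apply it to $y-z$ with $P=\{j:y_j>z_j\}$.

For (iii), let $\omega$ be the largest diagonal entry of $L$. The matrix $I-L/\omega$ is nonnegative and has spectral radius below one. Hence the iteration $z\mapsto((I-L/\omega)z+h/\omega)_+$, started at zero, converges to $T_L(h)$. Nonnegative combinations and limits preserve regularity, so it suffices to show that $f_+$ is supermodular when $f$ is regular. If $f(Y)$ and $f(Y')$ are both positive, the required inequality follows from that for $f$. Otherwise it follows from $f(Y\cap Y')\ge\max\{f(Y),f(Y')\}$. □

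**Lemma 2.4.** [14, 20] *Let $f$ be a supermodular function on the subsets of $\langle n\rangle$, with rational values computable in polynomial time. Its Lovász extension*
$$\hat f(\phi)=\int_0^1f(Q_\theta(\phi))\,d\theta$$
*is concave. It can be maximized exactly in polynomial time over any nonempty polytope in $[0,1]^n$ given by rational inequalities.*

Indeed, sorting the coordinates of $\phi$ gives a separation oracle for the hypograph of $\hat f$, and the equivalence of separation and optimization [20] applies. We also use the fact that convex quadratic programs can be solved exactly in polynomial time [21].

## 3. Main results

Throughout this section $A$ is rational and $B^+$ is an $M$-matrix. Let $m$ be an optimal vector in (2.2), found by linear programming, and put
$$\Delta=\operatorname{diag}(m),\qquad N=e^Tm\le\chi n,\qquad k=\lceil N^{1/4}\rceil\le N.$$
We work with the $P$-matrix
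$$\tilde A=\Delta^{-1}A\Delta=B+rm^T,\qquad B=(b_{jv})=\Delta^{-1}B^+\Delta,\qquad r=\Delta^{-1}r^+.$$
Thus $B$ is an $M$-matrix, $Be\ge0$, $r\ge0$ and $m\ge e$. We shall construct a short list of sets $\alpha$, one of which satisfies $\kappa_\alpha(\tilde A)\ge\kappa(\tilde A)/(7680k)$.

We begin with conditions that force $\kappa_\alpha(\tilde A)$ to be large. For $s\in\mathbb R$ and $d>0$, call a set $Q$ *$(s,d)$-deep* if there is a vector $p\ge0$ with support $Q$ such that $\|p\|_\infty\ge d$ and $Bp\le e-sr$ on $Q$.

**Lemma 3.1.** *Let $Q$ be $(s,2c)$-deep and $P\cap Q=\emptyset$. Then $\kappa_{Q\cup P}(\tilde A)\ge c$ in each of the following cases.*

*(a) $P$ is $(-s,2c)$-deep.*

*(b) $P$ is the support of a vector $z\ge0$ with $B(z-c1_Q)\le e+sr$ on $P$ and $m^Tz+s\ge c\,m(Q)$.*

*(c) $P=\emptyset$ and $N+s\ge(c+1)m(Q)$.*

*Proof.* Put $D=\operatorname{diag}(1_{Q\cup P})$, $x=\tilde A_D^{-1}(2\cdot1_Q-e)$ and $\sigma=m^Tx$. Then
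$$Bx=e-\sigma r\ \text{ on }Q,\qquad Bx=-e-\sigma r\ \text{ on }P,\qquad x=-e\ \text{ elsewhere}.$$
It suffices to derive a contradiction from $\|x\|_\infty<c$.

Let $p$ be a vector showing that $Q$ is deep. If $\sigma\le s$, then $B(p-x)\le0$ on $Q$. Lemma 2.2(i) gives $p-x\le\|x\|_\infty e$, so $\|p\|_\infty<2c$, which is false. Hence $\sigma>s$.

In case (a), let $p'$ be a vector showing that $P$ is deep. Then $B(p'+x)\le0$ on $P$, and the same argument gives the contradiction $\|p'\|_\infty<2c$.

In case (b), Lemma 2.2(i) gives $x+z-c1_Q\le0$, so $\sigma\le c\,m(Q)-m^Tz\le s$. In case (c), $\sigma\le c\,m(Q)-(N-m(Q))\le s$. Both contradict $\sigma>s$. □

Deep sets can be read off from a polytope. For $s\in\mathbb R$, $t>0$ and $i\in\langle n\rangle$, let
$$K(s,t,i)=\{\phi\in[0,1]^n:\ \phi_i=1,\ \ tB\phi+s_+\,r\circ\phi\le e+s_-r\}.$$

**Lemma 3.2.** *(i) Suppose that $(Bx)_j\le1-sr_j$ whenever $x_j>1$, and that $x_i=\max_jx_j\ge t+1$. Then $(x-(x_i-t)e)_+/t\in K(s,t,i)$.*

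*(ii) If $\phi\in K(s,t,i)$, $0<\theta\le\frac12$ and $0<\eta\le1$, then $Q_\theta(\phi)$ is $(\frac12s_+-\eta s_-,\ \eta\theta t)$-deep.*

*Proof.* (i) Call the vector $\phi$. If $\phi_j=0$, then $(B\phi)_j\le0$. If $\phi_j>0$, then $x_j>1$, and Lemma 2.2(ii) with $Be\ge0$ gives
$$t(B\phi)_j\le(Bx)_j\le1+s_-r_j-s_+r_j\phi_j.$$

(ii) The vector $p=t(\phi-(1-\theta)e)_+$ has support $Q_\theta(\phi)$, and $p_i=\theta t$. On its support,
$$Bp\le tB\phi\le e+s_-r-\tfrac12s_+r.$$
Use $p$ if $s\ge0$, and $\eta p$ if $s<0$. □

By Cramer's rule we can compute a polynomially bounded integer $E\ge5$ with the following property. For all $d\in\{0,1\}^n$ and $\delta\in\{\pm1\}^n$, the vector $x=\tilde A_D^{-1}\delta$ satisfies $\|x\|_\infty\le2^E$, and either $m^Tx=0$ or $2^{-E}\le|m^Tx|\le2^E$.

A *parameter choice* is a quadruple $(s,t,a,i)$ in which

- $s=0$, or $|s|$ is an integer power of two in $[2^{-E},2^E]$;
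- $t\in[32,2^E]$ and $a\in[1,2N]$ are integer powers of two;
- $i\in\langle n\rangle$.

There are polynomially many parameter choices. For a fixed one, define
$$K=\{\phi\in K(s,t,i):m^T\phi\le a\},\qquad V=ta+s_-,\qquad \tau=\frac t{120k},$$
$$\rho=e+s_+r,\qquad M=B+\tau^{-1}\operatorname{diag}(\rho).$$
Then $M$ is an $M$-matrix with $M(\tau e)\ge\rho$, and
$$|Q_\theta(\phi)|\le m(Q_\theta(\phi))\le2a\qquad(\phi\in K,\ \theta\le\tfrac12). \tag{3.1}$$
Let $\Gamma$ be the nonnegative matrix with columns $\Gamma_v$ and entries
$$\Gamma_{jv}=t|b_{jv}|\quad(j\ne v),\qquad \Gamma_{jj}=480N(\rho_j+\tau b_{jj}).$$
For $Y\subseteq\langle n\rangle$ and $\eta,\zeta\ge0$, put
$$z(Y;\eta,\zeta)=T_M(\rho-\eta s_-r-\zeta\Gamma1_Y).$$
Lemma 2.3(i) gives $0\le z(Y;\eta,\zeta)\le\tau e$. Finally, call a set $\alpha$ *good* if $\kappa_\alpha(\tilde A)\ge t/(960k)$.

**Lemma 3.3.** *Let $\phi\in K$, $0<\theta\le\frac12$ and $1/(480N)\le\zeta\le\eta\le1$. Put $Q=Q_\theta(\phi)$ and $z=z(Q;\eta,\zeta)$. If $m^Tz\ge\eta V$, then*
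$$\kappa_{Q\cup\operatorname{supp}z}(\tilde A)\ge c:=\tfrac t4\min\{\eta\theta,2\zeta\}.$$

*Proof.* If $j\in Q$ and $z_j>0$, then $z\le\tau e$ and $Be\ge0$ give
$$-\tau b_{jj}<(Mz)_j\le\rho_j-\zeta\Gamma_{jj}\le-\tau b_{jj},$$
which is impossible. Thus $\operatorname{supp}z$ is disjoint from $Q$.

Put $s'=\frac12s_+-\frac\eta2s_-$. By Lemma 3.2(ii), $Q$ is $(s',2c)$-deep. For $j\in\operatorname{supp}z$,
$$\tfrac12(Bz)_j\le\tfrac12(Mz)_j=\tfrac12+s'r_j-\tfrac{\zeta t}2\sum_{v\in Q}|b_{jv}|\le1+s'r_j+c(B1_Q)_j.$$
Also $\frac12m^Tz+s'\ge\frac12\eta ta\ge c\,m(Q)$ by (3.1). Now apply Lemma 3.1(b) to $z/2$ and $s'$. □

The algorithm uses the constants
$$\theta_0=\frac1{12k},\quad \eta_0=\frac1{20},\quad \zeta_0=\frac1{480k},\quad \theta_1=\frac{15k^2a}{16N},\quad \eta_1=\frac k{160a},$$
$$\tau_l=\frac{\tau}{(6k)^l}\quad(0\le l\le3),\qquad \lambda_l=\frac1{80\tau_l}\quad(0\le l\le2).$$
Given a set $Q$, define for $l\in\{0,1,2\}$ and $v\in Q$
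$$R=\Gamma1_Q,\qquad M_l=M+\lambda_l\operatorname{diag}(R),\qquad \pi_{lv}=\frac{\lambda_l}N\,m^TM_l^{-1}\Gamma_v\ge0,$$
$$f_{lv}(Y)=m^TT_{M_l}\Big(\lambda_l\Gamma_v\circ z(Y;\eta_1,\eta_1)-\eta_1(s_-r+\Gamma1_Y)\Big).$$
Since $M_le\ge\lambda_lR$, we have
$$\sum_{v\in Q}\pi_{lv}\le1. \tag{3.2}$$
Two applications of Lemma 2.3(iii) show that $f_{lv}$ is regular. Moreover,
$$0\le f_{lv}(Y)\le\min\{m^Tz(Y;\eta_1,\eta_1),\ N\tau\pi_{lv}\}. \tag{3.3}$$
Both upper bounds follow from Lemma 2.3(i) for $M_l$. For the first, compare with $z(Y;\eta_1,\eta_1)$ and use $\Gamma_v\le R$. For the second, compare with $\tau\lambda_lM_l^{-1}\Gamma_v$.

**Algorithm.** Start with the list $\mathcal F=\{\emptyset\}$. For every parameter choice with $K\ne\emptyset$, perform the following steps.

*Step 1.* Choose any $\phi\in K$ and list $Q_{1/2}(\phi)$. Next, for each $j\in\langle n\rangle$, look for $\phi\in K$ and $\psi\in K(-s,\tau,j)$ with $\phi+\psi\le e$. If such a pair exists, choose one and list $Q_{1/2}(\phi)\cup Q_{1/2}(\psi)$.

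*Step 2.* Set $K'=K$. While $K'\ne\emptyset$, perform the following round.

(a) Let $\phi$ be the point of $K'$ nearest to $e$ in the Euclidean norm, and put $Q=Q_{\theta_0}(\phi)$. List $Q\cup\operatorname{supp}z(Q;\eta_0,\zeta_0)$.

(b) If $\eta_1\le1$ and $\theta_1\le\frac12$, do the following for all $l\in\{0,1,2\}$ and $v\in Q$. Find a maximizer $\phi'$ of $\hat f_{lv}$ on $K$, put $Y=Q_{\theta_1}(\phi')$, and list $Y\cup\operatorname{supp}z(Y;\eta_1,\eta_1)$.

(c) Replace $K'$ by the set of those $\xi\in K'$ that satisfy
$$\sum_{v\in Q}u_v(1-\xi_v)\ge1,\qquad\text{where}\quad u_v=\min\Big\{1,\ k\sum_{l=0}^2\Big(\frac1{2a}+\pi_{lv}\Big)\Big\}. \tag{3.4}$$

**Lemma 3.4.** *The algorithm runs in polynomial time.*

*Proof.* By (3.1) and (3.2), $\sum_{v\in Q}u_v\le6k$. Hence the current point $\phi$ satisfies
$$\sum_{v\in Q}u_v(1-\phi_v)\le6k\theta_0=\tfrac12.$$
The next point $\phi^{\rm new}$, if there is one, satisfies (3.4). As $0\le u_v\le1$, it follows that $\|\phi^{\rm new}-\phi\|_2^2\ge1/(4n)$. Since $\phi$ is the projection of $e$ onto a convex set containing $\phi^{\rm new}$,
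$$\|e-\phi^{\rm new}\|_2^2\ge\|e-\phi\|_2^2+\frac1{4n}.$$
These squared distances lie in $[0,n]$, so Step 2 has at most $4n^2+1$ rounds.

The coefficients of a cut depend only on the input, the parameter choice and the set $Q$. Their lengths are therefore polynomially bounded, uniformly over all rounds. Each computation is a linear system, a linear program, a convex quadratic program or an application of Lemma 2.4. □

The next three lemmas show that, for a suitable parameter choice, one fixed point of $K$ survives every cut until a good set is listed.

**Lemma 3.5.** *Suppose that $\kappa(\tilde A)>7680k$. There are a parameter choice with $\kappa(\tilde A)<8t$ and a point $\phi^*\in K$, with support $Q^*$, such that one of the following holds.*

*(i) Step 1 lists a good set.*

*(ii) For some $P\subseteq\langle n\rangle$, the quantities $w=M^{[P]}\rho$, $y=M^{[P]}(s_-r+\Gamma1_{Q^*})$ and $W=m^Tw$ satisfy*
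$$0\le w\le\tau e,\qquad y\ge0,\qquad m^Ty\le2W,\qquad W\ge V/8. \tag{3.5}$$

*Proof.* By Lemma 2.1 there are $d\in\{0,1\}^n$ and $\delta\in\{\pm1\}^n$ such that the largest entry of $\tilde A_D^{-1}\delta$ equals $\kappa(\tilde A)$. Multiply this vector by a number in $(\frac12,1]$ to obtain $x$ such that $s=m^Tx$ is zero or has a power of two as its modulus. For every $j$,
$$|x_j|\le1\quad\text{or}\quad|(Bx)_j+sr_j|\le1. \tag{3.6}$$
Choose $i$ with $x_i=\max_jx_j$, and a power of two $t$ with $2t\le x_i<4t$. Then $\kappa(\tilde A)<8t$ and $32\le t\le2^E$. Put
$$\phi^*=(x-(x_i-t)e)_+/t,$$
and let $a$ be the power of two with $m(Q^*)\le a<2m(Q^*)$. This is a parameter choice, and $\phi^*\in K$ by Lemma 3.2(i).

Let $g=(-x-e)_+$. Since $x_j>t$ on $Q^*$, we have
$$g-t1_{Q^*}\ge-x-e,\qquad\text{with equality on }\operatorname{supp}g. \tag{3.7}$$
Multiplication by $m^T$ gives $t\,m(Q^*)+s_-\le N+s_++m^Tg$. Hence
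$$V\le2(N+s_++m^Tg). \tag{3.8}$$
We distinguish three cases.

(1) Suppose that $\|g\|_\infty\ge\tau$. Lemma 3.2(i), applied to $-x$, $-s$ and $\tau$, gives a point of some $K(-s,\tau,j)$ whose support is disjoint from $Q^*$. So Step 1 finds a pair $\phi,\psi$. The sets $Q_{1/2}(\phi)$ and $Q_{1/2}(\psi)$ are disjoint. By Lemma 3.2(ii) with $\eta=\frac12$, they are $(s/2,t/4)$-deep and $(-s/2,\tau/4)$-deep, respectively. Lemma 3.1(a) with $c=\tau/8=t/(960k)$ shows that their union is good.

(2) Suppose that $m^Tg\le N+s_+$. Then $V\le4(N+s_+)$ by (3.8). Let $Q$ be the first set listed in Step 1, and put $s'=s_+/2-s_-/8$ and $c=t/32\ge1$. By Lemma 3.2(ii), $Q$ is $(s',2c)$-deep. By (3.1),
$$(c+1)m(Q)\le\frac{ta}8=\frac{V-s_-}8\le N+s'.$$
Lemma 3.1(c) shows that $Q$ is good.

(3) In the remaining case, $g\le\tau e$ and $V\le4m^Tg$. Put $P=\operatorname{supp}g$, which is disjoint from $Q^*$. By (3.7), Lemma 2.2(ii) and (3.6), on $P$ we have
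$$Bg+\Gamma1_{Q^*}=B(g-t1_{Q^*})\le-Bx\le\rho-s_-r.$$
Therefore $Mg\le2\rho-s_-r-\Gamma1_{Q^*}$ on $P$. Lemma 2.2(i) gives $g+y\le2w$ and $w\le\tau e$. Since $g$, $y$ and $w$ are nonnegative, (3.5) follows. □

In the next two lemmas we assume alternative (ii) of Lemma 3.5 and consider one round of Step 2, with current set $Q$. For $l\in\{0,1,2\}$ and $v\in Q$, put
$$\Phi^{lv}=M_l^{[P]}(\lambda_l\Gamma_v\circ w)\ge0.$$
These vectors occur only in the analysis.

**Lemma 3.6.** *If the set listed in Step 2(a) is not good, then*
$$\Sigma:=\sum_{l=0}^2\ \sum_{v\in Q\setminus Q^*}m^T\Phi^{lv}>\frac W8.$$

*Proof.* Put $z=z(Q;\eta_0,\zeta_0)$. Since $\eta_0\theta_0=2\zeta_0=1/(240k)$, Lemma 3.3 implies
$$m^Tz<\eta_0V\le\tfrac25W. \tag{3.9}$$
Let $R^\circ=\Gamma1_{Q\setminus Q^*}$ and $R^*=\Gamma1_{Q^*}$, so that $R\le R^\circ+R^*$. Define
$$\Phi^l=\sum_{v\in Q\setminus Q^*}\Phi^{lv},\qquad \Psi^l=\min\{2\Phi^l,\tau_le\},\qquad \underline z=w-\tau_3e-\sum_{l=0}^2\Psi^l-\eta_0y.$$
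We claim that $\underline z\le z$. Fix $j$ with $\underline z_j>0$. Then $j\in P$, $w_j>\tau_3$, and $w_j>\Psi_j^l$ for every $l$.

If $\Psi^l_j=\tau_l$, Lemma 2.2(ii) gives $(M\Psi^l)_j\ge\tau_l(Me)_j\ge0$. If $\Psi_j^l<\tau_l$, it gives
$$(M\Psi^l)_j\ge2(M\Phi^l)_j=\lambda_l\big(2R^\circ_jw_j-R_j\Psi^l_j\big)\ge\lambda_lw_jR_j^\circ-\tfrac1{80}R_j^*, \tag{3.10}$$
where we used $R_j\Psi_j^l\le R_j^\circ w_j+R_j^*\tau_l$.

Since $\tau_3<w_j\le\tau_0$, some $l\in\{0,1,2\}$ satisfies $\tau_{l+1}<w_j\le\tau_l$. For this $l$ we have $\Psi_j^l<\tau_l$, so (3.10) applies, and $\lambda_lw_j\ge\lambda_l\tau_{l+1}=\zeta_0$. Summing over the three values of $l$, we obtain
$$\sum_{l=0}^2(M\Psi^l)_j\ge\zeta_0R_j^\circ-\tfrac3{80}R_j^*.$$
Consequently,
$$(M\underline z)_j\le\rho_j-\zeta_0R_j^\circ+\tfrac3{80}R_j^*-\tfrac1{20}(s_-r_j+R_j^*)\le\rho_j-\eta_0s_-r_j-\zeta_0R_j.$$
Lemma 2.3(ii) proves the claim.

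As $N\le k^4$ and $W\ge t/8$, we have $N\tau_3\le t/25920\le W/4$. Hence
$$m^Tz\ge m^T\underline z\ge W-\tfrac14W-2\Sigma-\tfrac1{10}W.$$
Together with (3.9), this gives $2\Sigma>W/4$. □

**Lemma 3.7.** *If some $l\in\{0,1,2\}$ and $v\in Q$ satisfy*
$$m^T\Phi^{lv}>\frac k8\Big(\frac1{2a}+\pi_{lv}\Big)W, \tag{3.11}$$
*then Step 2(b) is executed and lists a good set.*

*Proof.* Write $\Phi=\Phi^{lv}$, $\pi=\pi_{lv}$, $f=f_{lv}$ and $h=s_-r+\Gamma1_{Q^*}$. The right side of (3.11) equals $(10\eta_1+k\pi/8)W$. Since $M_lw\ge\lambda_l\Gamma_v\circ w$ on $P$, Lemma 2.2(i) gives $\Phi\le w$. Thus $\eta_1<1/10$.

By Lemma 2.3(ii), $z^*:=z(Q^*;\eta_1,\eta_1)\ge w-\eta_1y$. As $\Gamma_v\le R$ and $y\ge0$, on $P$ we have
$$M_l(\Phi-\eta_1y)=\lambda_l\Gamma_v\circ w-\eta_1\lambda_lR\circ y-\eta_1h\le\lambda_l\Gamma_v\circ z^*-\eta_1h.$$
The vector $\Phi-\eta_1y$ vanishes off $P$. A second application of Lemma 2.3(ii), together with (3.5), therefore gives
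$$f(Q^*)\ge m^T\Phi-2\eta_1W>\Big(8\eta_1+\frac{k\pi}8\Big)W. \tag{3.12}$$
Comparison with (3.3) shows that $\pi>0$ and $N\tau>kW/8$. On the other hand, $W\ge ta/8$ gives
$$\theta_1N\tau=\frac{kat}{128}\le\frac{kW}{16}. \tag{3.13}$$
Hence $\theta_1<\frac12$, and Step 2(b) is executed.

Let $\phi'$ and $Y$ be the point and the set found there for $(l,v)$. Every set $Q_\theta(\phi^*)$ is contained in $Q^*$, so
$$\hat f(\phi')\ge\hat f(\phi^*)\ge f(Q^*).$$
Splitting the integral at $\theta_1$ and using (3.3) and the monotonicity of $f$, we also get
$$\hat f(\phi')\le\theta_1N\tau\pi+f(Y).$$
It follows from (3.3), (3.12) and (3.13) that
$$m^Tz(Y;\eta_1,\eta_1)\ge f(Y)>8\eta_1W\ge\eta_1V.$$
Since $a\le2N$, we have $\eta_1\ge1/(480N)$. Thus Lemma 3.3 applies to the listed set, with
$$c=\frac{t\eta_1\theta_1}4=\frac{3k^3t}{2048N}\ge\frac{3t}{2048k}\ge\frac t{960k}.$$
So this set is good. □

**Theorem 3.1.** *Let $A\in\mathbb Q^{n\times n}$, $n\ge2$, and suppose that $B^+$ in (1.1) is an $M$-matrix with spread $\chi$. The number*
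$$U_1(A)=7680\,k\,\chi\,\max_{\alpha\in\mathcal F}\kappa_\alpha(\tilde A)$$
*is computable in deterministic polynomial time, and*
$$\kappa(A)\le U_1(A)\le7680\,\chi^2\big\lceil(\chi n)^{1/4}\big\rceil\,\kappa(A). \tag{3.14}$$

*Proof.* The running time follows from Lemma 3.4. We first show that
$$\kappa(\tilde A)\le7680k\max_{\alpha\in\mathcal F}\kappa_\alpha(\tilde A). \tag{3.15}$$
If $\kappa(\tilde A)\le7680k$, this holds because $\kappa_\emptyset(\tilde A)=1$. Otherwise, take the parameter choice of Lemma 3.5. Since $\kappa(\tilde A)<8t$, it suffices to show that a good set is listed.

Suppose that none is. Then alternative (ii) of Lemma 3.5 holds. In each round of Step 2, Lemmas 3.6 and 3.7 give
$$\sum_{v\in Q\setminus Q^*}k\sum_{l=0}^2\Big(\frac1{2a}+\pi_{lv}\Big)\ge\frac{8\Sigma}W>1.$$
Truncating each term of the outer sum at one leaves a sum of at least one. Thus $\sum_{v\in Q\setminus Q^*}u_v\ge1$. Since $\phi^*\le e$ and $\phi^*$ vanishes outside $Q^*$, the point $\phi^*$ satisfies every cut (3.4). Hence $K'$ never becomes empty, contrary to Lemma 3.4. This proves (3.15).

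Finally, $\tilde A_D=\Delta^{-1}A_D\Delta$ and $e\le m\le\chi e$. Hence $\kappa(A)\le\chi\kappa(\tilde A)$ and $\kappa_\alpha(\tilde A)\le\chi\kappa(A)$ for all $\alpha$. Together with (3.15) and $N\le\chi n$, these inequalities give (3.14). □

**Corollary 3.1.** *(i) For every rational $B$-matrix,*
$$\kappa(A)\le U_1(A)\le7680\lceil n^{1/4}\rceil\kappa(A).$$

*(ii) If $A$ is rational and $B^+=(b^+_{ij})$ is $S$-$SDD$ with a positive diagonal, then (3.14) holds and $\chi\le\max\{1,\gamma_1,\gamma_2\}$, where*
$$\gamma_1=\max_{i\in S}\frac{r_i^{\bar S}(B^+)}{b^+_{ii}-r_i^S(B^+)},\qquad \gamma_2=\max_{j\in\bar S}\frac{r_j^S(B^+)}{b^+_{jj}-r_j^{\bar S}(B^+)}.$$

*Proof.* In (i), $B^+e>0$, so $B^+$ is an $M$-matrix and $\chi=1$.

In (ii), condition (2.1) gives $\gamma_1\gamma_2<1$. Choose $\gamma>\gamma_1$ with $\gamma\gamma_2<1$. Then $B^+(\gamma1_S+1_{\bar S})>0$, so $B^+$ is an $M$-matrix; this is the scaling of [22]. The vector $\max\{1,\gamma_1\}1_S+\max\{1,\gamma_2\}1_{\bar S}$ is feasible in (2.2). □

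We next combine $U_1$ with an elementary row-by-row form of the argument of [4]. The resulting bound is never worse than one obtained by a valid estimate of the right side of (1.2).

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, put*
$$\bar w=e+T_{B^+}(e-B^+e),\qquad U_0(A)=e^T\bar w-\min_j\bar w_j,\qquad U(A)=\min\{U_0(A),U_1(A)\}.$$
*Then $U(A)$ is computable in deterministic polynomial time, and*
$$\kappa(A)\le U(A)\le\min\Big\{7680\,\chi^2\big\lceil(\chi n)^{1/4}\big\rceil\kappa(A),\ (n-1)\kappa(B^+)\Big\}.$$

*Proof.* By definition, $\min\{\bar w,B^+\bar w\}=e$. Hence $B_D^+\bar w\ge e$ for every $D$, with equality for some $d\in\{0,1\}^n$. So the nonnegative matrix $G=(B_D^+)^{-1}$ satisfies $Ge\le\bar w$, and $\kappa(B^+)=\|\bar w\|_\infty$. In particular, $U_0(A)\le(n-1)\kappa(B^+)$.

Put $p=GDr^+\ge0$ and $\mu_i=p_i/(1+e^Tp)\in[0,1]$. By the Sherman–Morrison formula, row $i$ of $A_D^{-1}$ is
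$$(1-\mu_i)G_{i\cdot}-\mu_i\sum_{j\ne i}G_{j\cdot}.$$
Its $1$-norm is at most $\max\{\bar w_i,\sum_{j\ne i}\bar w_j\}\le U_0(A)$. Thus $\kappa(A)\le U_0(A)$, and Theorem 3.1 completes the proof. □

## 4. Applications

The first example explains the hypothesis on $B^+$. The other two compare $U$ with earlier bounds.

**Example 1.** For $0<c\le\frac12$ and $S=\{1,2\}$, let
$$A=\begin{pmatrix}1&0&-2&0\\-c&1&0&0\\0&0&1&-c\\0&-2&0&1\end{pmatrix}.$$
Here $B^+=A$. The sparse condition in Definition 2.1 concerns only the pairs $(1,3)$ and $(2,4)$, and for both (2.1) reads $1-c>0$. So $A$ is an $S$-$SDDS$-$B$ matrix. However,
$$A(2,1,1,2)^T=(0,\,1-2c,\,1-2c,\,0)^T, \tag{4.1}$$
and $A$ is singular for $c=\frac12$.

Of the four quantities in [12, Theorem 3.1], two equal $1/(1-c)$ and two equal $1+2/(1-c)$. For $c=0.45$, that theorem therefore asserts
$$\kappa(A)\le3\Big(1+\frac2{0.55}\Big)<14.$$
But $A^{-1}e=(30,\,14.5,\,14.5,\,30)^T$, so $A$ is an $M$-matrix with $\kappa(A)\ge30$.

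For every $c<\frac12$ the matrix $A$ is an $M$-matrix, and (4.1) gives $\chi\le2$. Theorem 3.1 thus estimates $\kappa(A)$ within a fixed factor for all rational $c\in(0,\frac12)$.

**Example 2.** For rational $\varepsilon\in(0,1]$, consider the $B$-matrix
$$A=\begin{pmatrix}4+\varepsilon&3&2\\2&4+\varepsilon&3\\3&2&4+\varepsilon\end{pmatrix},\qquad 
B^+=\begin{pmatrix}1+\varepsilon&0&-1\\-1&1+\varepsilon&0\\0&-1&1+\varepsilon\end{pmatrix}.$$
Since $B^+e=\varepsilon e$, every bound obtained from (1.2) is at least $2/\varepsilon$. As $\varepsilon\to0$, the values $\kappa_\alpha(A)$ for $|\alpha|=0,1,2,3$ tend to $1$, $\frac32$, $\frac75$ and $\frac{19}{27}$, respectively. Hence $\kappa(A)\to\frac32$, and $U(A)$ remains bounded by Corollary 3.1.

**Example 3.** For the matrix of [12, Example 1],
$$B^+=\begin{pmatrix}0.5&0&-0.1&0\\0&0.4&0&-0.1\\-0.1&0&0.5&0\\-0.1&0&-0.1&0.3\end{pmatrix},\qquad r^+=0.1\,e.$$
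We find $\bar w=(2.5,\,3.75,\,2.5,\,5)^T$, so $U(A)\le U_0(A)=11.25$. The value reported in [12] is $18$, and the bound of [4] is $30$.

## 5. Conclusions

The error constant of a rational $B$-matrix can be bounded from above in polynomial time with an overestimate of at most a factor $O(n^{1/4})$. For rational matrices whose part $B^+$ is an $M$-matrix with spread $\chi$, the factor is $O(\chi^{9/4}n^{1/4})$. In both cases the bound $U(A)$ is at most $(n-1)\kappa(B^+)$.

The constant $7680$ has not been optimized, and the algorithm uses the ellipsoid method, so the guarantee is mainly theoretical. We do not know whether the exponent $1/4$ is best possible.

## References

1. R. W. Cottle, J. S. Pang, R. E. Stone, *The linear complementarity problem*, Boston: Academic Press, 1992.
2. X. J. Chen, S. H. Xiang, Computation of error bounds for P-matrix linear complementarity problems, *Math. Program.*, **106** (2006), 513–525.
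3. J. M. Peña, A class of P-matrices with applications to the localization of the eigenvalues of a real matrix, *SIAM J. Matrix Anal. Appl.*, **22** (2001), 1027–1037.
4. M. García-Esnaola, J. M. Peña, Error bounds for linear complementarity problems for B-matrices, *Appl. Math. Lett.*, **22** (2009), 1071–1075.
5. C. Q. Li, Y. T. Li, Note on error bounds for linear complementarity problems for B-matrices, *Appl. Math. Lett.*, **57** (2016), 108–113.
6. L. Gao, C. Q. Li, A new improved error bound for linear complementarity problems for B-matrices, arXiv:1610.06305.
7. Z. W. Hou, X. Jing, L. Gao, New error bounds for linear complementarity problems of Σ-SDD matrices and SB-matrices, *Open Math.*, **17** (2019), 1599–1614.
8. C. Q. Li, P. F. Dai, Y. T. Li, New error bounds for linear complementarity problems of Nekrasov matrices and B-Nekrasov matrices, arXiv:1606.06838.
9. Y. Hu, J. Z. Liu, W. L. Zeng, The Schur complements for $SDD_1$ matrices and their application to linear complementarity problems, arXiv:2504.14308.
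10. T. T. Chen, W. Li, X. P. Wu, S. Vong, Error bounds for linear complementarity problems of MB-matrices, *Numer. Algorithms*, **70** (2015), 341–356.
11. H. Orera, J. M. Peña, Error bounds for linear complementarity problems of $B_\pi^R$-matrices, *Comput. Appl. Math.*, **40** (2021), 94.
12. L. L. Liu, P. Han, F. Wang, New error bound for linear complementarity problem of S-SDDS-B matrices, *AIMS Math.*, **7** (2022), 3239–3249.
13. M. Zamani, M. Hladík, Error bounds and a condition number for the absolute value equations, arXiv:1912.12904.
14. L. Lovász, Submodular functions and convexity, in: *Mathematical programming: the state of the art*, Berlin: Springer, 1983, 235–257.
15. R. D. Carr, L. K. Fleischer, V. J. Leung, C. A. Phillips, Strengthening integrality gaps for capacitated network design and covering problems, *Proc. SODA*, 2000, 106–115.
16. U. Feige, G. Kortsarz, D. Peleg, The dense k-subgraph problem, *Algorithmica*, **29** (2001), 410–421.
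17. E. Chlamtáč, M. Dinitz, Y. Makarychev, Minimizing the union: tight approximations for small set bipartite vertex expansion, *Proc. SODA*, 2017, 881–899.
18. L. Yu. Kolotilina, Some bounds for inverses involving matrix sparsity pattern, *J. Math. Sci.*, **249** (2020), 242–255.
19. D. M. Topkis, Minimizing a submodular function on a lattice, *Oper. Res.*, **26** (1978), 305–321.
20. M. Grötschel, L. Lovász, A. Schrijver, *Geometric algorithms and combinatorial optimization*, Berlin: Springer, 1988.
21. M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan, The polynomial solvability of convex quadratic programming, *USSR Comput. Math. Math. Phys.*, **20** (1980), 223–228.
22. L. Cvetković, V. Kostić, R. S. Varga, A new Geršgorin-type eigenvalue inclusion set, *Electron. Trans. Numer. Anal.*, **18** (2004), 73–80.
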